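# Tearing in Wasserstein-2 Generative Networks with Piecewise Linear Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Korotin et al. (2021) observed that the gradient of a ReLU input convex network generates a "torn" distribution, even when the fit is accurate in Wasserstein-2 distance. We prove that width and depth cannot repair this. Consider piecewise linear input convex layers, without max pooling, on top of a translation invariant family of smooth convex features. For smooth positive densities in dimension $D\ge2$, such networks approximate a target in total variation exactly when non-negative combinations of the features, plus an affine term, already do. With quadratic features, only affine transport maps qualify. For these features, with max pooling allowed, we compute the largest fraction of the target that a consistent sequence of generators can cover. If the target is the image of a standard Gaussian under a fixed non-affine increasing bi-Lipschitz map applied to each coordinate, every such generator has total variation error at least $1-e^{-cD}$.

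## 1 Introduction

A generative model transforms a simple distribution $\mathbb P$ on $\mathbb R^D$ into a data distribution $\mathbb Q$. Wasserstein-2 generative networks (W2GN) of Korotin et al. (2021) use for this purpose the gradient $\nabla\psi$ of an **input convex neural network** (ICNN). Their theory controls the Wasserstein-2 distance between the generated distribution $\nabla\psi\circ\mathbb P$ and $\mathbb Q$. They also propose to evaluate densities by a change of variables, which calls for accuracy in a stronger sense, such as **total variation**.

Their Appendix C.3 shows a possible obstacle. When the smooth CELU activation is replaced by ReLU, the generated Swiss roll is close to the target in Wasserstein-2 distance, but it is **torn** into pieces.

One might expect the tears to close as the network grows. The architecture contains trainable **input-quadratic layers**, so the generator is piecewise affine, with a different Jacobian on each piece. General piecewise affine maps approximate a smooth map together with its Jacobian. We show that the piecewise affine maps produced by these networks cannot.

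Our **main contributions** are:

1. Proving that piecewise linear layers change the curvature of their input features only by tearing. The constant in this inequality does not depend on width, depth, weights or features.
2. Characterizing, for regular distributions and translation invariant features in $D\ge2$, the targets that such networks approximate in total variation.
3. Computing the optimal limiting coverage of the target for input-quadratic networks with piecewise linear activations and max pooling.
4. Constructing well-conditioned targets whose overlap with every generator of the latter kind is exponentially small in $D$, although the W2GN objective can approach its ideal value.

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 applies them to specific architectures. Appendix A contains the proofs.

## 2 Related Work

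**Universality.** ICNNs were introduced by Amos et al. (2017). With ReLU activations they represent every finite maximum of affine functions (Chen et al., 2019). Huang et al. (2021) prove that gradients of softplus ICNNs are universal for weak convergence of distributions. Neither result addresses densities. For invertible networks, Ishikawa et al. (2023) derive universality in total variation from approximation of derivatives. Our positive statement uses the same principle.

**Lower bounds.** Hundrieser et al. (2026) and Liu et al. (2026) bound the number of affine pieces needed to approximate quadratic or strongly convex functions. The resulting errors vanish as the network grows, and piece counting of this kind does not apply to quadratic layers. Bakaev et al. (2025) prove depth lower bounds for exact representation by ICNNs. Our bounds hold for all widths and depths at once.

The closest result in spirit is that volume-preserving flows are not universal in Kullback–Leibler divergence (Draxler et al., 2024). There the Jacobian determinant is constant by construction. Here it is trainable and varies in space. To our knowledge, tearing in these networks has previously been described only empirically.

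**Techniques.** Our main inequality adapts the classical sweeping (balayage) argument of potential theory, see Armitage & Gardiner (2001). The high-dimensional bound uses the inequality of Talagrand (1996) and a stability argument of Manole et al. (2024).

## 3 Preliminaries

We write $A[v]=\langle v,Av\rangle$, denote by $B_R$ the open ball of radius $R$ about the origin, and put $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Convex potentials are finite on $\mathbb R^D$, and $\overline\psi$ is the conjugate of $\psi$. The Bregman divergence is
$$\mathrm{Br}_\psi(x',x)=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle .$$

The distributions $\mathbb P,\mathbb Q$ have densities $p,q$ and finite second moments. Up to a $\mathbb P$-null set, exactly one gradient of a convex function pushes $\mathbb P$ to $\mathbb Q$ (McCann, 1995). It is the optimal transport map $\nabla\psi^*$.

We call the pair **regular** if $p,q$ are positive and continuous on $\mathbb R^D$ and $\nabla\psi^*$ is a $C^1$ diffeomorphism of $\mathbb R^D$. Then $p=q(\nabla\psi^*)\det\nabla^2\psi^*$. Positive, locally Hölder densities give a regular pair (Cordero-Erausquin & Figalli, 2019). Finite mixtures of non-degenerate Gaussians are examples.

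The distributional Hessian of a convex $\psi$ is a positive semi-definite matrix measure. We denote its Lebesgue density by $\nabla^2\psi$ and its trace, which is a measure, by $\Delta\psi$. The **tear measure** is the singular part
$$\tau_\psi=\Delta\psi-\operatorname{tr}\nabla^2\psi\,dx\ \ge0 .$$
For piecewise smooth $\psi$, it integrates the jump of $\nabla\psi$ over the surfaces of discontinuity.

Put $\rho_\psi=q(\nabla\psi)\det\nabla^2\psi$. On the full-measure set where $\psi$ is twice differentiable, the area formula applies to $\nabla\psi$ (Ambrosio et al., 2008, §5.5). The part with $\det\nabla^2\psi=0$ is mapped to a null set. On the remaining part $\nabla\psi$ is injective, by convexity, and carries $\rho_\psi\,dx$ to the restriction of $\mathbb Q$ to its image. Hence
$$\int\rho_\psi\le1,\qquad 1-\mathrm{TV}(\nabla\psi\circ\mathbb P,\mathbb Q)=\int\min(p,\rho_\psi).\tag{1}$$

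## 4 Tearing at Any Width and Depth

Subsection 4.1 defines the networks. Subsection 4.2 treats arbitrary features, and Subsection 4.3 gives finer results for quadratic ones.

### 4.1 Networks

Let $\mathcal F$ be a family of convex functions with locally Lipschitz gradients, called **features**. Let $\mathrm{Cone}(\mathcal F)$ consist of their finite non-negative combinations plus arbitrary affine functions. Consider the networks
$$h_j=\sigma_j\Big(f_j+\sum_{i<j}w_{ji}h_i\Big),\quad j=1,\dots,n,\qquad \psi=f_0+\sum_jw_{0j}h_j,\tag{2}$$
where $f_j\in\mathrm{Cone}(\mathcal F)$, all weights are non-negative, and each $\sigma_j:\mathbb R\to\mathbb R$ is convex and non-decreasing.

We write $\mathrm{PL}(\mathcal F)$ for the networks of any size whose activations are piecewise linear with finitely many pieces. This allows ReLU, leaky ReLU, skip connections, convolutions and average pooling. Max pooling is not among the operations.

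For $\mathcal F=\mathrm{Quad}$, the convex quadratics, the class contains the ReLU versions of the DenseICNN and ConvICNN architectures of Korotin et al. (2021).

### 4.2 Approximation Properties

**Theorem 4.1 (Tearing Inequality).** *Let $D\ge2$, $\psi\in\mathrm{PL}(\mathcal F)$ and $R>0$. There is $g\in\mathrm{Cone}(\mathcal F)$ such that*
$$\int_{B_R}\|\nabla^2\psi-\nabla^2g\|\,dx\ \le\ C_D\,\tau_\psi(B_{3R})^{1/D}\,\Delta\psi(B_{3R})^{1-1/D},$$
*where $C_D$ depends only on $D$.*

Informally, a network whose tears are a small part of its curvature is close to a plain combination of its features. A later neuron can erase the tears of an earlier one, so the proof has to account for all layers together.

**Theorem 4.2 (Approximability in Total Variation).** *Let $D\ge2$, let $(\mathbb P,\mathbb Q)$ be regular, and let $\mathcal F$ be invariant under translations of the input. The following are equivalent:*

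1. $\inf_{\psi\in\mathrm{PL}(\mathcal F)}\mathrm{TV}(\nabla\psi\circ\mathbb P,\mathbb Q)=0$;
2. $\inf_{g\in\mathrm{Cone}(\mathcal F)}\mathrm{TV}(\nabla g\circ\mathbb P,\mathbb Q)=0$;
3. *$\psi^*$ is a locally uniform limit of functions in $\mathrm{Cone}(\mathcal F)$.*

Piecewise linear layers make any feature family universal for weak convergence. In total variation they add no regular target. The features may themselves be deep smooth networks. By Pinsker's inequality, a positive infimum in total variation also bounds both Kullback–Leibler divergences away from zero.

### 4.3 Input-Quadratic Networks

Let $\mathrm{MaxQuad}$ be the class of finite maxima of convex quadratics. It is closed under non-negative combinations and maxima. It therefore contains $\mathrm{PL}(\mathrm{Quad})$, and it is exactly the class obtained by also allowing **max pooling**.

Define the **coverage** of a generator by
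$$\mathrm{Cover}(\psi)=\mathbb Q\big(\operatorname{supp}(\nabla\psi\circ\mathbb P)\big).$$
The remaining mass of $\mathbb Q$ lies in an open set where no sample is ever generated. Also put
$$J(x)=\max\big\{\det A:\ A\succeq0,\ A[v]\le2\,\mathrm{Br}_{\psi^*}(x+v,x)\text{ for all }v\in\mathbb R^D\big\}.\tag{3}$$
This is the largest Hessian determinant of a convex quadratic that touches $\psi^*$ at $x$ and lies below it everywhere.

**Theorem 4.3 (Optimal Coverage).** *Let $D\ge1$, let $(\mathbb P,\mathbb Q)$ be regular, and set*
$$\mathrm{Cover}^*=\int\frac{J}{\det\nabla^2\psi^*}\,d\mathbb P .$$

1. **Upper Bound.** *If $\psi_n\in\mathrm{MaxQuad}$ and $\nabla\psi_n\circ\mathbb P\to\mathbb Q$ weakly, then $\limsup_n\mathrm{Cover}(\psi_n)\le\mathrm{Cover}^*$.*
2. **Sharpness.** *For some such sequence, $\mathrm{Cover}(\psi_n)\to\mathrm{Cover}^*$.*
3. **Rigidity.** *$\mathrm{Cover}^*<1$ unless $\nabla\psi^*$ is affine.*

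Thus, as the Wasserstein-2 error tends to zero, the tears retain at least the mass $1-\mathrm{Cover}^*$ in the limit. The next bound makes no assumption on the Wasserstein-2 error.

**Theorem 4.4 (Exponentially Small Overlap).** *Let $f:\mathbb R\to\mathbb R$ be $\beta$-strongly convex and $\mathcal B$-smooth, with $0<\beta\le\mathcal B<\infty$, and not quadratic. There is $c=c(f)>0$ with the following property. For every $D\ge1$, put*
$$\mathbb P=\mathcal N(0,I_D),\qquad\psi^*(x)=\sum_{i=1}^Df(x_i),\qquad\mathbb Q=\nabla\psi^*\circ\mathbb P .$$
*Then every $\psi\in\mathrm{MaxQuad}$ satisfies*
$$\mathrm{TV}(\nabla\psi\circ\mathbb P,\mathbb Q)\ge1-e^{-cD}.$$

## 5 Examples

### 5.1 Three Architectures

Let $\mathrm{Ridge}$ be the family of features $r(\langle a,x\rangle)$ with $r$ convex and $r'$ locally Lipschitz. The class $\mathrm{PL}(\mathrm{Ridge})$ permits any such activations in the first layer. One example is a squared leaky ReLU followed by leaky ReLU layers, as in Makkuva et al. (2020), with the sign constraints on the weights enforced. Recall that $\mathrm{CELU}(t)$ equals $t$ for $t\ge0$ and $e^t-1$ for $t<0$.

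**Corollary 5.1.** *Let $D\ge2$.*

1. **Quadratic Features.** *For a regular pair, $\mathrm{PL}(\mathrm{Quad})$ attains arbitrarily small total variation error if and only if $\nabla\psi^*$ is affine.*
2. **Ridge Features.** *For every $\epsilon\in(0,1)$ there is a smooth compactly supported $u$ with $\|\nabla^2u\|_{\rm op}\le\epsilon$ such that, for $\mathbb P=\mathcal N(0,I_D)$ and $\psi^*=\frac12\|x\|^2+u$, the total variation error of $\mathrm{PL}(\mathrm{Ridge})$ is bounded away from zero.*
3. **CELU Activations.** *For every regular pair, networks (2) with CELU activations and affine $f_j$ attain arbitrarily small total variation error.*

In particular, the only regular targets that a ReLU DenseICNN approximates in total variation from Gaussian noise are Gaussian. The CELU activation chosen by Korotin et al. (2021) removes this restriction.

### 5.2 The Training Objective

W2GN minimizes
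$$\mathrm{Corr}(\psi,\varphi;\lambda)=\int\psi\,d\mathbb P+\int\Big[\langle\nabla\varphi(y),y\rangle-\psi(\nabla\varphi(y))+\frac\lambda2\|\nabla\psi(\nabla\varphi(y))-y\|^2\Big]d\mathbb Q(y).$$
At kinks we allow any measurable choice of subgradients.

**Proposition 5.2.** *Let $\psi^*$ be $\beta$-strongly convex and $\mathcal B$-smooth. There are strongly convex $\psi_n,\varphi_n\in\mathrm{PL}(\mathrm{Quad})$ such that $\mathbb W_2(\nabla\psi_n\circ\mathbb P,\mathbb Q)\to0$ and, for every $\lambda>0$,*
$$\mathrm{Corr}(\psi_n,\varphi_n;\lambda)\to\mathrm{Corr}(\psi^*,\overline{\psi^*};\lambda).$$

For example, take $f(t)=t^2/2+\mathrm{CELU}(t)$ in Theorem 4.4, so that $\beta=1$ and $\mathcal B=2$. A network with $D$ CELU neurons and a quadratic skip connection generates $\mathbb Q$ exactly. Input-quadratic ReLU networks can make both the objective gap and the Wasserstein-2 error arbitrarily small. Yet their overlap with $\mathbb Q$ never exceeds $e^{-cD}$.

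## 6 Conclusion

For regular distributions, the tearing seen in input-quadratic ReLU networks persists at every size unless the optimal map is affine. Wasserstein-2 approximation by these networks therefore cannot be strengthened to approximation of densities, while for CELU networks it can. We have not determined the best exponent in Theorem 4.1, or the optimal coverage when max pooling is forbidden.

## A Proofs

Subsection A.1 collects facts about convex functions. Subsections A.2–A.5 prove the four theorems in order, and Subsection A.6 proves the statements of Section 5.

### A.1 Properties of Convex Potentials

We use the following standard facts (Evans & Gariepy, 2015, Chapters 5–6; Rockafellar, 1970, §§10, 24).

- **(C1)** If the Hessian of $h$ is a finite measure on a ball, then $\|h-\ell\|_{L^1}$ is at most a constant times its total variation, for some affine $\ell$. The constant depends only on the ball. This is Poincaré's inequality applied twice.
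- **(C2)** For convex $h$ on a ball, the suprema of $|h|$ and $\|\nabla h\|$ on a smaller concentric ball are at most $C\|h\|_{L^1}$, with $C$ depending only on the two balls. Consequently, $L^1$ convergence of convex functions implies locally uniform convergence.
- **(C3)** If convex $h_n$ converge pointwise to a finite $h$, they converge locally uniformly, their gradients converge almost everywhere, and their Hessian measures converge against continuous compactly supported functions. If $h\in C^1$, all subgradients converge locally uniformly.

**Lemma A.1 (Convergence of Potentials).** *Let the pair be regular and let $\psi_n$ be convex with $\nabla\psi_n\circ\mathbb P\to\mathbb Q$ weakly. After adding constants, $\psi_n\to\psi^*$ locally uniformly.*

*Proof.* Suppose that, along a subsequence, $y_n\in\partial\psi_n(x_n)$ with $x_n$ bounded and $\|y_n\|\to\infty$. Monotonicity gives $\|\nabla\psi_n\|\ge\|y_n\|/2$ on the cone
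$$\{x:\langle x-x_n,y_n\rangle\ge\tfrac12\|x-x_n\|\|y_n\|\}.$$
These cones have $\mathbb P$-measure bounded below, which contradicts tightness. So the functions $\psi_n-\psi_n(0)$ are uniformly Lipschitz on each ball. By (C3), the gradient of any subsequential limit pushes $\mathbb P$ to $\mathbb Q$. Uniqueness identifies it with $\nabla\psi^*$. ∎

**Lemma A.2 (Quadratic Minorants).** *Every $\psi\in\mathrm{MaxQuad}$ satisfies*
$$\nabla^2\psi(x)[v]\le2\,\mathrm{Br}_\psi(x+v,x)\qquad\text{for almost every }x\text{ and all }v.\tag{4}$$
*A function with locally Lipschitz gradient that satisfies (4) is quadratic.*

*Proof.* Two distinct quadratics agree only on a closed null set. Near almost every $x$, therefore, $\psi$ equals one of its quadratics. That quadratic lies below $\psi$ everywhere, which is (4).

For the second claim, note that (4) is linear and translation invariant in $\psi$. Since the Hessian has no singular part, (4) passes to every mollification $\tilde\psi$. Replace $v$ by $tv$, divide by $t^3$ and let $t\downarrow0$. This gives $\nabla^3\tilde\psi(x)[v,v,v]\ge0$ for all $v$. The form is odd in $v$, so it vanishes. All mollifications are thus quadratic, and so is their limit. ∎

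### A.2 Proof of Theorem 4.1

By scaling, assume $R=1$. Put $\Omega=B_3$, $T=\tau_\psi(\Omega)$ and $M=\Delta\psi(\Omega)\ge T$. Constants depend only on $D$.

Let $G$ be the Green function of $-\Delta$ on $\Omega$, and write $G\nu=\int G(\cdot,y)\,d\nu(y)$. We need three classical facts (Armitage & Gardiner, 2001, Chapters 4–5).

- **(P1)** For convex $h$ and $x\in\Omega$,
$$\int_\Omega G(x,y)\,d\Delta h(y)=\int_{\partial\Omega}h\,d\omega_x-h(x),$$
where $\omega_x$ is harmonic measure.
- **(P2)** Each compact $E\subset\Omega$ has a capacitary potential $u_E=G\nu_E$, where $\nu_E$ is a finite non-negative measure on $E$. It satisfies $0\le u_E\le1$ and increases with $E$. If $\mu\ge0$ is supported on $E$ and $G\mu\le1$, then $G\mu\le u_E$ (the domination principle).
- **(P3)** $G$ is symmetric, $G\ge c>0$ on $B_2\times B_1$, and $G(x,y)\le C\|x-y\|^{-s}$ for $s=D-2+1/D$.

**Part 1. Unfolding the Network.** Each activation has the form $a+bt+\sum_kc_k(t-t_k)_+$ with $b,c_k\ge0$. Duplicate shared neurons and move positive weights inside the positive parts. We obtain a finite rooted tree with
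$$z_v=f_v+\sum_{w\text{ child of }v}(z_w)_+,\qquad f_v\in\mathrm{Cone}(\mathcal F),\qquad\psi=z_{\rm root}.$$

Write $w\succeq v$ if $w$ is $v$ or a descendant of $v$. For $w\succeq v$, let $A_{v,w}$ be the open set on which $z_k>0$ for every node $k\ne v$ of the path from $v$ to $w$. In particular, $A_{v,v}=\mathbb R^D$. Put $A_w=A_{{\rm root},w}$. Let $m_w=\Delta f_w$, which is absolutely continuous.

For convex $z$, the convex set $\{z\le0\}$ has null boundary. Hence $\nabla^2(z_+)=1_{\{z>0\}}\nabla^2z$ almost everywhere. By induction,
$$\nabla^2z_v=\sum_{w\succeq v}1_{A_{v,w}}\nabla^2f_w\quad\text{almost everywhere}.\tag{5}$$

**Part 2. Removed Curvature Becomes a Tear.** Let $z$ be convex and let $E\subset\Omega\cap\{z>0\}$ be compact. We have $z_+\ge z$ on $\partial\Omega$ and $z_+=z$ on $E$. By (P1),
$$\int G(x,\cdot)\,d\Delta(z_+)\ge\int G(x,\cdot)\,d\Delta z\qquad\text{for }x\in E.$$
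Integrate against $\nu_E$ and separate the absolutely continuous parts. With all integrals over $\Omega$, this gives
$$\int u_E\,d\tau_{z_+}\ \ge\ \int u_E\,d\tau_z+\int_{\{z\le0\}}u_E\operatorname{tr}\nabla^2z\,dx.\tag{6}$$

Choose arbitrary compact sets $E_w\subset A_w\cap B_1$. Let $U_v$ be the capacitary potential of $\bigcup_{w\succeq v}E_w$, which is a subset of $A_v$. We claim that
$$\int U_v\,d\tau_{z_v}\ \ge\ \sum_{w\succeq v}\int_{\Omega\setminus A_{v,w}}u_{E_w}\,dm_w.\tag{7}$$
Both sides vanish at a leaf. Suppose that (7) holds at each child $k$ of $v$. We have $U_v\ge U_k\ge u_{E_w}$ for $w\succeq k$. Since $A_k\subset\{z_k>0\}$, inequality (6) applies to $z_k$ and $U_k$. Together with (5) and the induction hypothesis, it yields
$$\int U_v\,d\tau_{(z_k)_+}\ge\sum_{w\succeq k}\int u_{E_w}\big[1-1_{A_{k,w}}+1_{\{z_k\le0\}}1_{A_{k,w}}\big]dm_w .$$
The bracket equals $1-1_{A_{v,w}}$. Since $\tau_{z_v}=\sum_k\tau_{(z_k)_+}$, summing over the children proves (7). At the root, $U_{\rm root}\le1$ gives
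$$\sum_w\int_{\Omega\setminus A_w}u_{E_w}\,dm_w\le T.\tag{8}$$

**Part 3. A Lower Bound on the Potentials.** Put
$$N_w=m_w(B_2),\qquad t_w=m_w(A_w\cap B_1)/N_w\in[0,1],$$
with $t_w=0$ if $N_w=0$.

By (C1) and (C2), $\nabla f_w$ is within $CN_w$ of a constant vector on $B_{3/2}$. Any ball $B(x,r)$ with $r\le1/4$ that meets $B_1$ lies in $B_{3/2}$. The divergence theorem gives
$$m_w\big(B(x,r)\cap B_1\big)\le CN_wr^{D-1}.\tag{9}$$
For $r>1/4$ this bound is immediate.

If $t_w=0$, take $E_w=\emptyset$. Otherwise, inner regularity lets us choose $E_w$ so that $\mu=m_w|_{E_w}$ has mass between $t_wN_w/2$ and $t_wN_w$. Split the integral defining $G\mu$ at distance $r=t_w^{1/(D-1)}$. By (P3), and by (9) on dyadic annuli,
$$G\mu\le CN_w\big(r^{D-1-s}+t_wr^{-s}\big)=2CN_wt_w^{1/D}\quad\text{on }\Omega.$$
Also $G\mu\ge c\,t_wN_w/2$ on $B_2$. Normalizing $\mu$ and applying (P2), we get
$$u_{E_w}\ge c'\,t_w^{1-1/D}\quad\text{on }B_2.$$

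Substitution into (8) gives the first of the two inequalities
$$\sum_wt_w^{1-1/D}\,m_w(B_2\setminus A_w)\le CT,\qquad\sum_wt_w^{1-1/D}N_w\le CM.\tag{10}$$
The second follows from the first, because $T\le M$ and, by (5), $\sum_wm_w(B_2\cap A_w)\le M$.

**Part 4. Selecting the Features.** For $\epsilon>0$, put $g=\sum_{t_w>\epsilon}f_w$. The norm of a positive semi-definite matrix is at most its trace. By (5) and (10),
$$\int_{B_1}\|\nabla^2\psi-\nabla^2g\|\le\sum_{t_w>\epsilon}m_w(B_1\setminus A_w)+\sum_{t_w\le\epsilon}t_wN_w\le C\big(\epsilon^{1/D-1}T+\epsilon^{1/D}M\big).$$
If $T>0$, take $\epsilon=T/M$. If $T=0$, take $\epsilon$ smaller than every positive $t_w$, so that both sums vanish. ∎

### A.3 Proof of Theorem 4.2

Statement 2 implies statement 1 because $\mathrm{Cone}(\mathcal F)\subset\mathrm{PL}(\mathcal F)$.

**Part 1. Statement 1 Implies Statement 3.** Let $\psi_n\in\mathrm{PL}(\mathcal F)$ have total variation error tending to zero. By Lemma A.1, we may assume $\psi_n\to\psi^*$ locally uniformly. By (1), $\rho_{\psi_n}\to p$ in $L^1$. Since $q$ is positive and continuous, along a subsequence
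$$\det\nabla^2\psi_n\to\det\nabla^2\psi^*\quad\text{almost everywhere}.$$

Let $W=(\nabla^2\psi^*)^{-1}$, and let $S_n$ be the singular part of the Hessian measure of $\psi_n$. For continuous compactly supported $\chi\ge0$, (C3) gives
$$\int\chi\operatorname{tr}(W\nabla^2\psi_n)\,dx+\int\chi\operatorname{tr}(W\,dS_n)\to D\int\chi\,dx .$$
The arithmetic-geometric mean inequality gives $\operatorname{tr}(W\nabla^2\psi_n)\ge D\det(W\nabla^2\psi_n)^{1/D}$. By Fatou's lemma, the first integral alone has lower limit at least $D\int\chi$. The second is non-negative, so it tends to zero. As $W$ is continuous and positive definite, $\tau_{\psi_n}(B_{3R})\to0$ for every $R$.

The masses $\Delta\psi_n(B_{3R})$ are bounded. Theorem 4.1 therefore provides $g_n\in\mathrm{Cone}(\mathcal F)$ such that the whole Hessian measure of $\psi_n-g_n$ tends to zero in total variation on $B_R$. By (C1), after adding affine functions to $g_n$, we have $g_n\to\psi^*$ in $L^1(B_R)$. By (C2), the convergence is uniform on $B_{R/2}$. Since $R$ is arbitrary, statement 3 follows.

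**Part 2. Statement 3 Implies Statement 2.** Fix a ball, and let $\eta$ be a smooth compactly supported probability density.

- If $\eta$ is concentrated near zero, $\psi^**\eta$ is close to $\psi^*$ in $C^2$ on the ball.
- For fixed $\eta$, statement 3 gives $g\in\mathrm{Cone}(\mathcal F)$ with $g*\eta$ arbitrarily close to $\psi^**\eta$ in the same norm.
- Draw $\xi_1,\dots,\xi_N$ independently from $\eta$. The average $N^{-1}\sum_kg(\cdot-\xi_k)$ lies in $\mathrm{Cone}(\mathcal F)$. Since $\nabla g$ and $\nabla^2g$ are locally bounded, its gradient and Hessian approximate those of $g*\eta$ with expected squared $L^2$ error $O(1/N)$ on the ball.

A diagonal choice gives $g_n\in\mathrm{Cone}(\mathcal F)$ whose gradients and Hessians converge almost everywhere to those of $\psi^*$. Then $\rho_{g_n}\to p$ almost everywhere. Dominated convergence in (1) finishes the proof. ∎

### A.4 Proof of Theorem 4.3

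For $\psi\in\mathrm{MaxQuad}$, the gradient is affine on each of finitely many open sets with null boundaries, and these sets cover almost all of $\mathbb R^D$. The closure of each image differs from that image by a null set. Hence $\mathrm{Cover}(\psi)=\int\rho_\psi$. Also, $\mathrm{Cover}^*=\int q(\nabla\psi^*)J\,dx$.

Call $A$ *feasible at $x$* if it satisfies the constraints in (3). Letting $v\to0$ shows that a feasible $A$ satisfies $A\preceq\nabla^2\psi^*(x)$. In particular, the maximum in (3) is attained.

**Part 1. Upper Bound.** By Lemma A.1, (C3) and (4), the Hessians $\nabla^2\psi_n$ are uniformly bounded on each ball. At almost every $x$, all their limit points are feasible. The reverse Fatou lemma gives
$$\limsup_n\int_{B_R}\rho_{\psi_n}\le\mathrm{Cover}^*.$$

For the tail, put $r(R)=\min_{\|e\|=1}(\psi^*(Re)-\psi^*(0))/R$. Since $\nabla\psi^*$ is onto, $\psi^*$ grows superlinearly, so $r(R)\to\infty$. Convexity along rays gives $\|\nabla\psi_n\|\ge r(R)-1$ outside $B_R$ for large $n$. Thus
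$$\int_{\mathbb R^D\setminus B_R}\rho_{\psi_n}\le\mathbb Q\big(\|y\|\ge r(R)-1\big).$$
Let $R\to\infty$.

**Part 2. Sharpness.** Fix $\epsilon\in(0,1)$. If $A$ is feasible at $x$, then $(1-\epsilon)A$ is feasible at every $\tilde x$ close enough to $x$. To see this, write the constraint in terms of $x'=\tilde x+v$.

For $x'$ in a small ball around $x$, it follows from $A\preceq\nabla^2\psi^*(x)$ and continuity of the positive definite Hessian. Outside that ball, $\mathrm{Br}_{\psi^*}(x',x)\ge c(1+\|x'\|)$ for some $c>0$. Replacing $x$ by $\tilde x$ changes each side of the constraint by $o(1)(1+\|x'\|)$, which the factor $1-\epsilon$ absorbs. It follows that $J$ is lower semicontinuous.

Take a dense sequence $x_k$, with maximizers $A_k$ in (3), and put
$$\psi_n(x)=\max_{k\le n}\Big\{\psi^*(x_k)+\langle\nabla\psi^*(x_k),x-x_k\rangle+\tfrac{1-\epsilon}2A_k[x-x_k]\Big\}.$$
The $k$-th quadratic lies above the tangent plane at $x_k$ and below $\psi^*-\epsilon\,\mathrm{Br}_{\psi^*}(\cdot,x_k)$. Therefore $\psi_n\uparrow\psi^*$, and the generated distributions converge weakly to $\mathbb Q$.

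Moreover, an index $k_n$ attaining the maximum at $x$ satisfies $\mathrm{Br}_{\psi^*}(x,x_{k_n})\to0$. This divergence strictly increases as its second argument moves away from $x$ along a ray, so $x_{k_n}\to x$. Hence
$$\liminf_n\det\nabla^2\psi_n\ge(1-\epsilon)^DJ\quad\text{almost everywhere}.$$
Fatou's lemma gives $\liminf_n\mathrm{Cover}(\psi_n)\ge(1-\epsilon)^D\mathrm{Cover}^*$. A diagonal sequence with $\epsilon\to0$, together with Part 1, proves the claim.

**Part 3. Rigidity.** We have $J\le\det\nabla^2\psi^*$. If $\mathrm{Cover}^*=1$, equality holds almost everywhere. A feasible matrix with this determinant must equal $\nabla^2\psi^*(x)$. So $\psi^*$ satisfies (4) and is quadratic by Lemma A.2. ∎

### A.5 Proof of Theorem 4.4

Constants in this proof depend only on $f$. Let $d^2(\mu,\nu)$ be the minimum of $\mathbb E\|X-Y\|^2$ over couplings of $\mu$ and $\nu$. Talagrand's inequality states that $d^2(\mu,\mathbb P)\le2\,\mathrm{KL}(\mu\|\mathbb P)$ for the standard Gaussian $\mathbb P$.

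**Part 1. A One-Dimensional Gap.** Let $\xi\sim\mathcal N(0,1)$. The function $\inf_{v\ne0}2\mathrm{Br}_f(t+v,t)/v^2$ is at most $f''(t)$ almost everywhere. By Lemma A.2, the inequality is strict on a set of positive measure. The infimum may be taken over rational $v$. By bounded convergence, there is a finite set $\mathcal V\subset\mathbb R\setminus\{0\}$ such that
$$s(t)=\min_{v\in\mathcal V}\frac{2\mathrm{Br}_f(t+v,t)}{v^2}\in[\beta,\mathcal B]$$
satisfies
$$\delta:=\mathbb E\log f''(\xi)-\mathbb E\log s(\xi)>0.$$
Let $v(t)$ be a measurable minimizer.

**Part 2. The Common Mass.** Suppose that $\omega=\int\min(p,\rho_\psi)\ge e^{-\epsilon D}$ for a small $\epsilon>0$. Let $X$ have the law $\mu$ with density $\min(p,\rho_\psi)/\omega$. Put $Y=\nabla\psi(X)$, with law $\nu$, and $H=\nabla^2\psi(X)\succ0$.

We have $\mu\le\mathbb P/\omega$ and $\nu\le\mathbb Q/\omega$, so both relative entropies are at most $\epsilon D$. Apply Talagrand's inequality to $\mu$ and to $(\nabla\psi^*)^{-1}\circ\nu$. Since $\nabla\psi^*$ is $\mathcal B$-Lipschitz,
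$$d^2(\mu,\mathbb P)\le2\epsilon D,\qquad d^2(\nu,\nabla\psi^*\circ\mu)\le8\mathcal B^2\epsilon D.$$

The function $\psi^*(x)+\overline{\psi^*}(y)-\langle x,y\rangle$ lies between $\frac1{2\mathcal B}\|y-\nabla\psi^*(x)\|^2$ and $\frac1{2\beta}\|y-\nabla\psi^*(x)\|^2$. As $\psi$ is convex, $(X,Y)$ minimizes its expectation among couplings of $\mu$ and $\nu$. Consequently,
$$\mathbb E\|Y-\nabla\psi^*(X)\|^2\le\frac{\mathcal B}\beta\,d^2(\nu,\nabla\psi^*\circ\mu)\le C\epsilon D.\tag{11}$$

Next, $q(Y)\det H$ is at least $\omega$ times the density of $\mu$ at $X$. Since $\mathrm{KL}(\mu\|\mathbb P)\ge0$,
$$\mathbb E\log\det H\ge-\epsilon D+\mathbb E\log p(X)-\mathbb E\log q(Y).$$

Under $\mathbb P$ and $\mathbb Q$ respectively, $\log p$ and $\log q$ are sums of $D$ independent identically distributed sub-exponential variables. For $q$, this follows from the relation $q_1(f'(t))=p_1(t)/f''(t)$ between the marginal densities. Their centered log-moment generating functions are thus at most $Ct^2D$ for small $|t|$.

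Apply the entropy inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mathbb P)+\log\mathbb E_{\mathbb P}e^F$ to $\pm\sqrt\epsilon$ times the centered $\log p$, and likewise for $\nu$ and $\log q$. Each of the two expectations above is then within $C\sqrt\epsilon D$ of its value under $\mathbb P$ or $\mathbb Q$. Hence
$$\mathbb E\log\det H\ge D\big(\mathbb E\log f''(\xi)-C\sqrt\epsilon\big).\tag{12}$$

For an upper bound, let $X'$ be any random variable with law $\mu$, coupled to $X$ in any way. Since $\mathbb E\psi(X')=\mathbb E\psi(X)$, inequality (4) gives
$$\mathbb EH[X'-X]\le2\,\mathbb E\langle Y,X-X'\rangle.\tag{13}$$
We use two such couplings.

**Part 3. Large Eigenvalues.** Let $\Sigma$ be the covariance of $\mu$. Taking $X'$ independent of $X$ in (13) gives $\mathbb E\operatorname{tr}(H\Sigma)\le CD$. Gaussians maximize entropy for a given covariance, so
$$\operatorname{tr}\Sigma-D-\log\det\Sigma\le2\,\mathrm{KL}(\mu\|\mathbb P)\le2\epsilon D.$$
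For positive definite $A$, we have $\log\det A+\log\det\Sigma\le\operatorname{tr}(A\Sigma)-D$. With $A=I+H/K$ and $K\ge1$, this yields
$$\mathbb E\log\det(I+H/K)\le2\epsilon D+CD/K.\tag{14}$$
Put $\widehat H=H(I+H/K)^{-1}$. Then $\widehat H\preceq H$, $\widehat H\preceq KI$, and $\det H=\det\widehat H\cdot\det(I+H/K)$.

**Part 4. Sparse Random Moves.** Put $\theta=\sqrt\epsilon$. Couple $Z\sim\mathbb P$ to $X$ with $\mathbb E\|X-Z\|^2\le2\theta^2D$, and let $S=\operatorname{diag}(s(Z_i))$.

Given $(X,Z)$, draw $V$ with independent coordinates. The coordinate $V_i$ equals $v(Z_i)$ with probability $\theta/\big(s(Z_i)v(Z_i)^2\big)$, and zero otherwise. This is a valid probability for small $\theta$. Direct calculation gives
$$\mathbb E[VV^\top\mid X,Z]\succeq\theta(1-C\theta)S^{-1},\qquad\mathbb E\|V\|^2\le C\theta D,\qquad\mathbb E\,\mathrm{Br}_{\psi^*}(Z+V,Z)=\tfrac12\theta D.\tag{15}$$

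The coordinates of $Z+V$ are independent. The density of each differs from $p_1(t)$ by at most $C\theta\sum_{v\in\mathcal V\cup\{0\}}p_1(t-v)$. Its $\chi^2$-divergence from $p_1$, and hence its relative entropy, is at most $C\theta^2$. By Talagrand's inequality and the triangle inequality, the law of $Z+V$ is within $C\theta\sqrt D$ of $\mu$ in the distance $d$. Gluing the couplings, we obtain $X'\sim\mu$ with
$$X'-X=V+U,\qquad\mathbb E\|U\|^2\le C\theta^2D.$$

By (11), Cauchy–Schwarz and $\mathbb E\psi^*(X')=\mathbb E\psi^*(X)$,
$$\mathbb E\langle Y,X-X'\rangle\le\mathbb E\,\mathrm{Br}_{\psi^*}(X',X)+C\theta^{3/2}D.$$
Since $\nabla\psi^*$ is $\mathcal B$-Lipschitz,
$$\big|\mathrm{Br}_{\psi^*}(X',X)-\mathrm{Br}_{\psi^*}(Z+V,Z)\big|\le2\mathcal B\,(\|X-Z\|+\|U\|)(\|V\|+\|U\|),$$
and the right side has expectation at most $C\theta^{3/2}D$. Thus (13) and (15) give
$$\mathbb EH[V+U]\le\theta D(1+C\sqrt\theta).$$

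On the other hand, $H[V+U]\ge\widehat H[V]-2K\|V\|\|U\|$. Using (15) again, for small $\theta$,
$$\mathbb E\operatorname{tr}(S^{-1}\widehat H)\le D(1+CK\sqrt\theta).$$
Since $\log\det\widehat H\le\log\det S+\operatorname{tr}(S^{-1}\widehat H)-D$, we conclude that
$$\mathbb E\log\det\widehat H\le D\big(\mathbb E\log s(\xi)+CK\epsilon^{1/4}\big).\tag{16}$$

Combine (12), (14) and (16) with $K=\epsilon^{-1/8}$. The result is $\delta\le C\epsilon^{1/8}$, which is false for a sufficiently small $\epsilon=c(f)$. Therefore $\omega<e^{-cD}$, and (1) proves the theorem. ∎

### A.6 Proofs for the Examples

*Proof of Corollary 5.1.* Locally uniform limits of quadratics are quadratic. Statement 1 thus follows from Theorem 4.2.

For statement 2, choose a smooth $0\le\chi\le1$, compactly supported in $B_1$, with $\chi(0)=1$. Put
$$\phi_K=\chi\cos(K\|x\|^2),\qquad u=-\frac{\epsilon}{8K^2}\phi_K .$$
Then $\nabla^2u=\frac\epsilon2\phi_K\,xx^\top+O(1/K)$, so $\|\nabla^2u\|_{\rm op}\le\epsilon$ for large $K$. The corresponding pair is regular.

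Restrict all functions to the plane of the first two coordinates. Ridge functions remain ridge functions. Along any line, the phase $K\|x\|^2$ has second derivative $2K$. By van der Corput's lemma, the integral of $\phi_K$ over every line is at most $CK^{-1/2}$ in absolute value, with $C$ depending only on $\chi$.

Fix a smooth compactly supported $\zeta\ge0$ that equals one on the disc of radius 2. Its integral over any line meeting the unit disc is at least one. The Laplacian of a convex ridge function $g$ is non-negative and constant along a family of parallel lines. Integrating along these lines gives
$$\Big|\int_{\mathbb R^2}\phi_K\,\Delta g\Big|\le CK^{-1/2}\int_{\mathbb R^2}\zeta\,\Delta g .$$
This inequality passes to $\mathrm{Cone}(\mathrm{Ridge})$ and to locally uniform limits.

For $g=\psi^*$ and $K\to\infty$, the right side tends to zero, while the left side tends to $\frac\epsilon4\int_{\mathbb R^2}\chi^2\|x\|^2>0$. So statement 3 of Theorem 4.2 fails for large $K$.

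For statement 3 of the corollary, let $\mathcal F$ be the family of all networks (2) with CELU activations and affine $f_j$. These have locally Lipschitz gradients, the family is translation invariant, and $\mathrm{Cone}(\mathcal F)=\mathcal F$. The identity
$$\max(\ell_1,\dots,\ell_n)=\ell_n+\big(\max(\ell_1,\dots,\ell_{n-1})-\ell_n\big)_+$$
represents every finite maximum of affine functions by a ReLU network (Chen et al., 2019). Since $\mathrm{CELU}(Kt)/K\to t_+$ uniformly, every finite convex function is a locally uniform limit of members of $\mathcal F$. Apply Theorem 4.2. ∎

*Proof of Proposition 5.2.* Let $\psi_n$ be $\frac\beta2\|x\|^2$ plus the maximum of the tangent planes of $\psi^*-\frac\beta2\|x\|^2$ at the first $n$ points of a dense sequence. Define $\varphi_n$ from $\overline{\psi^*}$ in the same way, with $1/\mathcal B$ in place of $\beta$.

Both sequences lie in $\mathrm{PL}(\mathrm{Quad})$ and increase to their targets. By (C3), their subgradients converge locally uniformly. The functions are bounded in absolute value by $C(1+\|x\|^2)$, uniformly in $n$. Convexity then bounds their subgradients by $C(1+\|x\|)$. Dominated convergence gives convergence of the objective, and also $\nabla\psi_n\to\nabla\psi^*$ in $L^2(\mathbb P)$. The latter implies convergence in $\mathbb W_2$. ∎
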